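\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Multilevel Correction Method of Nearly Linear Complexity for the
Screened Hartree Problem without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a randomized multilevel correction scheme is designed for the zero-temperature
Hartree problem, a nonlinear eigenvalue problem for the occupied orbitals of $K$ particles.
The problem is posed on a cube of volume proportional to $K$ in two or three dimensions, with a
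bounded external potential and a repulsive, positive semidefinite, exponentially screened
interaction. It is discretized by mass-lumped linear elements on a uniform mesh of size $h$ with
$N$ nodes. With high probability, the scheme computes the density and the energy of a state whose
energy exceeds the discrete minimum by at most $h^2$ per particle, in $N\log^{\mathcal O(1)}N$
exact arithmetic operations. The bound is uniform in $K$ and $h$, and it needs neither a spectral
gap nor an initial guess. For the nonlinear problem in three dimensions it uses matrix
multiplication with exponent at most $5/2$; in the other cases ordinary multiplication suffices.
Hence, up to logarithms, such a ground state costs as much as one source problem on the same mesh,
even for a metal.
\end{abstract}

\section{Introduction}

Multigrid methods solve an elliptic boundary value problem with $N$ unknowns to the accuracy of its
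discretization in $\mathcal O(N)$ operations \cite{Hackbusch}. Building on the multilevel correction
of \cite{LinXie}, Xie \cite{Xie} obtained the same bound for one eigenpair. His correction step
treats a source problem on the fine mesh and then an eigenvalue problem in a small augmented space.

The eigenvalue problems of physics and chemistry are harder in three ways. The number $K$ of wanted
eigenfunctions grows with the system, the eigenvalues need not be separated, and the operator
depends on the eigenfunctions. Multilevel correction has been extended to many eigenpairs
\cite{XieZhangOwhadi,XuXieZhang} and to the Kohn--Sham equation \cite{HuXieXu}. These methods keep
every eigenfunction on the fine mesh, so their work is at least $KN$. Moreover, the contraction
factors in \cite{Xie,XuXieZhang} depend on spectral gaps.

One can avoid the eigenfunctions by working with the density matrix. Linear scaling methods
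\cite{Goedecker,Yang} use its decay, which is exponential when there is a gap or a positive
temperature \cite{Benzi}, but not for a metal at zero temperature. Pole expansion with selected
inversion \cite{LinSel,LinPole} applies to metals and costs about $N^2$ operations per density
evaluation in three dimensions. The closest complexity result that we know is due to Cai and Lindsey
\cite{CaiLindsey}. They prove nearly linear scaling of a stochastic method for the Hartree problem
at a fixed tolerance, with a number of fine mesh iterations that grows like a power of the inverse
tolerance. A full multigrid estimate asks for more, since its tolerance decreases with the mesh size.

The purpose of this paper is to prove such an estimate, uniformly in $K$ and with no assumption on
the spectrum. We consider the zero-temperature Hartree (reduced Hartree--Fock) model with a bounded
external potential and a repulsive, positive semidefinite, exponentially screened interaction, for
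example the Yukawa interaction used for disordered crystals in \cite{Cances}. The domain is a cube in
$\mathbb R^d$, $d=2,3$, of volume proportional to $K$. We use mass-lumped linear elements on a uniform
mesh, so that $N\asymp Kh^{-d}$. Our randomized scheme reaches the discrete ground state energy within
$\eps$ per particle in
\begin{equation}\label{intro}
\big(N+K\eps^{-(d-1)(\omega-1)/2}\big)\log^{\mathcal O(1)}(N/\eps)
\end{equation}
exact arithmetic operations, where $\omega\in(2,3]$ is the exponent of the matrix multiplication
used. Already for free particles the discretization error is at least of order $h^2$ per particle.
For $\eps=h^2$, the bound (\ref{intro}) is nearly linear in $N$ if $d=2$, or if $d=3$ and
$\omega\le5/2$, which is attainable by \cite{CW}. For linear problems $\omega=3$ suffices in both
dimensions. The output consists of the density, the energy and a compressed density matrix.
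Individual eigenfunctions are not computed.

Several of our tools are known. The augmented space is obtained by cutting a few smoothed random
vectors into cells. This construction is that of Li and Lin \cite{LiLin}, with precursors in
\cite{Brezina,Luscher}; see \cite{Hannukainen} for related local spaces. We analyze it by the methods
of \cite{Bebendorf,Halko}. The coarse problem uses IMS localization \cite{Cycon}, Nesterov's smoothing
and acceleration \cite{Nesterov}, and selected inversion \cite{LinSel,LinPole}. The main new steps are
a global contraction estimate for the nonlinear correction which is independent of $K$, $h$ and all
gaps, and a convex coarse problem which can be solved within the cost of the fine mesh.

The rest of the paper is arranged as follows. Section 2 describes the discrete problem and some basic
estimates. Section 3 presents the algorithm and proves its error and work estimates. Two examples are
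discussed in Section 4, and the last section contains concluding remarks.

\section{Finite element method for the Hartree problem}

Let $d\in\{2,3\}$, let $\Omega=(0,L)^d$ with an integer $L\ge1$, and let $1/h$ be a power of two.
We use linear elements with zero boundary values on the uniform Kuhn triangulation with nodes in
$h\mathbb Z^d$. A function is identified with its values at the $N$ interior nodes, and also with the
diagonal matrix of these values. Mass lumping gives the inner product and norm
\[
(u,v)=h^d\sum_xu(x)v(x),\qquad \|u\|=(u,u)^{1/2},
\]
and $\int_\Omega|\nabla u|^2=(-\Delta_hu,u)$ with the $(2d+1)$-point Laplacian $\Delta_h$. The
orthonormal eigenfunctions of $-\Delta_h$ are $(2/L)^{d/2}\prod_i\sin(\xi_ix_i)$, where
$\xi\in(\pi/L)\{1,\dots,L/h-1\}^d$, and its eigenvalues are
\begin{equation}\label{sine}
\sum_{i=1}^d4h^{-2}\sin^2(h\xi_i/2)\in\big[4|\xi|^2/\pi^2,\ |\xi|^2\big].
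\end{equation}
For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Inequalities between
matrices are meant in the sense of quadratic forms.

The set of states is $\cD=\{\gamma=\gamma^T\in\mathbb R^{N\times N}:0\le\gamma\le I\}$. The density of
a matrix $\gamma$ is $\rho_\gamma(x)=h^{-d}\gamma_{xx}$, so that $\tr(V\gamma)=(V,\rho_\gamma)$. Given an
external potential $\phi$ and an interaction matrix $Y$, put
\[
\cH(V)=-\Delta_h+\phi+V,\qquad \|\rho\|_Y^2=(Y\rho,\rho),\qquad
\cE(\gamma)=\tr(\cH(0)\gamma)+\tfrac12\|\rho_\gamma\|_Y^2 .
\]
The discrete Hartree problem for $K\ge1$ particles is: find a state attaining
\begin{equation}\label{problem}
E_K=\min\{\cE(\gamma):\ \gamma\in\cD,\ \tr\gamma=K\}.
\end{equation}
Throughout the paper we assume the following, with a fixed $\kappa\ge1$.
\begin{itemize}
\item[(A1)] $\kappa^{-1}L^d\le K\le\kappa L^d$, \ $0\le\phi\le\kappa$, \ and $h\le1/(4\kappa)$.
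\item[(A2)] $Y$ is symmetric and positive semidefinite, its entries are nonnegative, and
$\sum_yY_{xy}e^{|x-y|/\kappa}\le\kappa$ for all $x$. A product $Yv$ costs $\mathcal O(N\log N)$
operations.
\end{itemize}
The letters $C$ and $c$ stand for positive constants depending only on $\kappa$. Note that
$\|Y\|\le\kappa$, $N\asymp Kh^{-d}$, $N\ge 9$, $L^d\le N$ and $h^{-d}\le CN$.

Problem (\ref{problem}) is convex, so its solutions minimize
$\cE_\mu(\gamma)=\cE(\gamma)-\mu\tr\gamma$ over $\cD$ for some multiplier $\mu$. The first lemma gives
the associated nonlinear eigenvalue problem and shows what an energy error controls.

\begin{lemma}\label{identity}
Let $\mu\in\mathbb R$, let $\bar\gamma$ minimize $\cE_\mu$ over $\cD$, and put
$\bar\rho=\rho_{\bar\gamma}$ and $\bar V=Y\bar\rho$. There are an orthonormal basis $\{u_i\}$ and numbers
$f_i\in[0,1]$ such that
\[
\cH(\bar V)u_i=\lambda_iu_i,\qquad \bar\gamma u_i=f_iu_i,\qquad \bar\rho=\sum_if_iu_i^2,
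\]
where $f_i=1$ if $\lambda_i<\mu$ and $f_i=0$ if $\lambda_i>\mu$. For every $\gamma\in\cD$, the error
$e_\mu(\gamma)=\cE_\mu(\gamma)-\cE_\mu(\bar\gamma)$ satisfies
\begin{align}
e_\mu(\gamma)&=\tr\big((\cH(\bar V)-\mu)(\gamma-\bar\gamma)\big)+\tfrac12\|\rho_\gamma-\bar\rho\|_Y^2
\label{id1}\\
&=\sum_i|\lambda_i-\mu|\,\big|(\gamma u_i,u_i)-f_i\big|+\tfrac12\|\rho_\gamma-\bar\rho\|_Y^2 .\label{id2}
\end{align}
\end{lemma}
\begin{proof}
Expanding the square gives (\ref{id1}). By first order optimality, $\bar\gamma$ minimizes
$\tr((\cH(\bar V)-\mu)\gamma)=\sum_i(\lambda_i-\mu)(\gamma u_i,u_i)$ over $\cD$, where $\{u_i\}$ is any
orthonormal eigenbasis. Thus $(\bar\gamma u_i,u_i)$ is $1$ for $\lambda_i<\mu$ and $0$ for
$\lambda_i>\mu$. Since $0\le\bar\gamma\le I$, these $u_i$ are eigenvectors of $\bar\gamma$. We choose the
remaining $u_i$ to diagonalize $\bar\gamma$, and (\ref{id2}) follows.
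\end{proof}

Let $P_t(V)$ be the spectral projection of $\cH(V)$ for $(-\infty,t]$, and let $G_t=(t-\Delta_h)^{-1}$.

\begin{lemma}\label{diagonal}
For $t\ge1$, every function $V\ge0$ and every function $v$, we have
\[
\rho_{P_t(V)}\le Ct^{d/2},\qquad \tr(G_1vG_1v)\le C\|v\|^2 .
\]
\end{lemma}
\begin{proof}
Comparing the sum over the eigenvalues (\ref{sine}) with an integral gives
\[
\rho_{G_t^2}\le C\int_{\mathbb R^d}(t+c|\xi|^2)^{-2}\,d\xi\le Ct^{d/2-2}.
\]
By the discrete maximum principle, the entries of $(t+\cH(V))^{-1}$ lie between zero and those of $G_t$.
Hence the same bound holds for the density of $(t+\cH(V))^{-2}$, and the first claim follows from
$P_t(V)\le4t^2(t+\cH(V))^{-2}$. For the second, $\tr(G_1vG_1v)\le\|G_1v\|_F^2=(v^2,\rho_{G_1^2})$.
\end{proof}

Only a bounded range of multipliers will be needed. Let $\gamma_*$ be the projection onto the sine modes
with $\xi\in(\pi/L)\{1,\dots,\lceil2\kappa\rceil L\}^d$. Its density is bounded, $\tr\gamma_*\ge2K$, and
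$\cE(\gamma_*)\le C_0K$. Put $\mu_0=C_0+1$. If $e_{\mu_0}(\gamma)\le K$, then
$-\mu_0\tr\gamma\le\cE_{\mu_0}(\gamma_*)+K\le-\mu_0K$. Thus
\begin{equation}\label{enough}
e_{\mu_0}(\gamma)\le K\quad\Longrightarrow\quad\tr\gamma\ge K .
\end{equation}
For $\mu\in[0,\mu_0]$ we have $\bar V\ge0$ and $\bar\gamma\le P_{\mu_0}(\bar V)$. Lemma \ref{diagonal}
therefore gives a constant $B=B(\kappa)$ with
\begin{equation}\label{apriori}
\bar\rho\le C,\qquad \tr\bar\gamma\le CK,\qquad 0\le\bar V\le B .
\end{equation}
Since $0\le\rho_\gamma\le h^{-d}$ on $\cD$, we also have the crude bound
\begin{equation}\label{crude}
|\cE_\mu(\gamma)-\cE_\mu(\gamma')|\le CN^2\|\gamma-\gamma'\|,\qquad\gamma,\gamma'\in\cD .
\end{equation}

\section{Multilevel correction algorithm for the Hartree problem}

Fix a tolerance $\eps\in(0,1/2]$ and set
\begin{gather*}
R=\lceil\eps^{-1/2}\rceil,\qquad \delta=(\eps/N)^q,\\
m=\lceil4+8\log_2(1/\delta)\rceil,\qquad r=\min\{N,\lceil C_rm^{d+1}\rceil\}.
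\end{gather*}
We also use an energy cutoff $\Lambda\ge2\mu_0$. The numbers $\Lambda$, $C_r$ and $q$ are sufficiently
large constants depending only on $\kappa$, chosen in this order. Until Section 3.3 the multiplier
$\mu\in[0,\mu_0]$ is fixed.

The coarse mesh consists of the cells $T=j+[0,1)^d$, $j\in\{0,\dots,L-1\}^d$. They are grouped into the
overlapping boxes $\Omega_\alpha=R\alpha+[-R,R)^d$, $\alpha\in\{0,\dots,\lceil L/R\rceil\}^d$, and each
cell lies in $2^d$ boxes. Put
\[
\chi_\alpha(x)=1_{\Omega_\alpha}(x)\prod_{i=1}^d\cos\Big(\frac{\pi(x_i-R\alpha_i)}{2R}\Big),
\qquad\text{so that}\quad\sum_\alpha\chi_\alpha^2=1\ \text{ in }\Omega .
\]

Given functions $z_1,\dots,z_r$, we define the augmented space
\begin{equation}\label{space}
W={\rm span}\{1_Tz_i:\ T\text{ a cell},\ 1\le i\le r\}.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $W$. Choose a Euclidean orthonormal basis of $W$ in which each
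vector is supported in one cell. Let the columns of $\Phi_\alpha$ be the basis vectors supported in
$\Omega_\alpha$, and put $\Psi_\alpha=\chi_\alpha\Phi_\alpha$. We call a family $\Gamma=(\Gamma_\alpha)$ of
symmetric matrices admissible if $0\le\Gamma_\alpha\le I$, and we write
\[
\gamma_\Gamma=\sum_\alpha\Psi_\alpha\Gamma_\alpha\Psi_\alpha^T,\qquad
\rho_\Gamma=\rho_{\gamma_\Gamma},\qquad
\cD_W=\{\gamma_\Gamma:\Gamma\text{ admissible}\}.
\]
Because $\sum_\alpha\Psi_\alpha\Psi_\alpha^T\le\sum_\alpha\chi_\alpha^2=I$, the set $\cD_W$ is a convex
subset of $\cD$.

\subsection{One correction step}

Suppose that a state $\gamma_\ell\in\cD$ is given. The following step improves it and uses only its density.

\begin{algorithm}\label{step} One Correction Step
\begin{enumerate}
\item Put $U=\min\{Y\rho_{\gamma_\ell},B\}$ pointwise, and
$S=\big((1+\Lambda)(1+\cH(U))^{-1}\big)^m$. Draw $Z\in\mathbb R^{N\times r}$ with independent standard
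Gaussian entries. By solving $mr$ source problems approximately, compute
$\widetilde Z=[z_1,\dots,z_r]$ with
\begin{equation}\label{solves}
\|\widetilde Z-SZ\|\le2^{-m}\|Z\|_F .
\end{equation}
\item Define $W$ by (\ref{space}). Using Algorithm \ref{coarse} below, find $\gamma_{\ell+1}\in\cD_W$ with
\begin{equation}\label{coarsetol}
\cE_\mu(\gamma_{\ell+1})\le\min_{\gamma\in\cD_W}\cE_\mu(\gamma)+C\eps K .
\end{equation}
\end{enumerate}
\end{algorithm}

The number of source problems is polylogarithmic, however large $K$ is. This suffices because the low
eigenfunctions, restricted to one cell, nearly span a space of small dimension.

\begin{lemma}\label{rank}
Let $U\ge0$, $t\ge1$, let $T$ be a cell and $k\ge1$ an integer. Then $1_TP_t(U)$ differs by at most
$2^{-k}$ in norm from a matrix of rank at most $Ct^dk^{d+1}$.
\end{lemma}
\begin{proof}
Write $\cH=\cH(U)$ and extend functions by zero to $h\mathbb Z^d$. Let $T_j$ be the half-open cube of side
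$2j+1$ concentric with $T$. For any function $\eta$ we have, summing over the lattice edges,
\[
(\cH(\eta u),\eta u)=(\cH u,\eta^2u)+h^{d-2}\sum_{\{x,y\}}u(x)u(y)\big(\eta(x)-\eta(y)\big)^2 .
\]
Taking $\eta=\max\{0,1-2\operatorname{dist}(\cdot,T_j)\}$ and using $\cH\ge-\Delta_h$ gives
\[
h^{d-2}\sum_{\{x,y\}\subset T_j}\big(u(x)-u(y)\big)^2\le
C\big(\|\cH u\|_{T_{j+1}}^2+\|u\|_{T_{j+1}}^2\big).
\]
Divide $T_j$ into cubes of dyadic side $b\in[h,1]$. If $u$ has mean zero on each of them, the discrete
Poincar\'e inequality yields
\begin{equation}\label{cacc}
\|u\|_{T_j}\le C_*b\big(\|\cH u\|_{T_{j+1}}+\|u\|_{T_{j+1}}\big).
\end{equation}
Let $b\le1$ be the largest power of two with $C_*b(1+t)\le1/2$. If $b<h$, then $T$ has at most
$b^{-d}\le Ct^d$ nodes and the claim is trivial.

Otherwise, consider the functions $u$ in the range of $P_t(U)$ for which $u,\cH u,\dots,\cH^{k-1}u$ have
mean zero on all small cubes of $T_k$. They form a subspace of codimension at most $k(2k+1)^db^{-d}$ in
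that range. For such $u$ put $a_j=\max_{0\le i\le j}t^{-i}\|\cH^iu\|_{T_j}$. Applying (\ref{cacc}) to
$\cH^iu$ gives $a_j\le a_{j+1}/2$ for $j<k$, and $a_k\le\|u\|$. Hence $\|1_Tu\|\le2^{-k}\|u\|$. If $Q$ is
the orthogonal projection onto this subspace, then $1_T(P_t(U)-Q)$ is the required matrix.
\end{proof}

\begin{lemma}\label{capture}
With probability at least $1-\delta$, the space in Algorithm \ref{step} satisfies
$\|(I-\Pi)P_\Lambda(U)\|\le\delta$.
\end{lemma}
\begin{proof}
For $t=2\Lambda+1$ we have $\|(I-P_t(U))S\|\le2^{-m}$, and also $\|S\|\le(1+\Lambda)^m$. Apply Lemma
\ref{rank} with $k=\lceil m\log_2(2+2\Lambda)\rceil$. If $C_r$ is large enough, it shows that $X=1_TS$ is
within $2^{1-m}$ of a matrix of rank at most $r$. Thus $X=XOO^T+X'$ with $\|X'\|\le2^{1-m}$, where the
columns of $O$ are the $r$ leading right singular vectors of $X$. By (\ref{solves}),
\[
1_T\widetilde Z=XO(O^TZ)+E,\qquad\|E\|\le3\cdot2^{-m}\|Z\|_F .
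\]
Since $(I-\Pi)1_T\widetilde Z=0$, we obtain
\[
\|(I-\Pi)1_TS\|\le2^{-m}\big(2+3\|Z\|_F\|(O^TZ)^{-1}\|\big).
\]

The matrix $O^TZ$ is an $r\times r$ standard Gaussian matrix. The length of a row of its inverse is the
reciprocal of the distance from one column to the span of the others, and this distance is the modulus of
a standard Gaussian variable. Hence $\|(O^TZ)^{-1}\|>s$ has probability at most $r^{3/2}/s$. Also, the
mean of $\|Z\|_F$ is at most $N$, and there are at most $N$ cells. So with probability at least $1-\delta$
we have $\|Z\|_F\le2N/\delta$, and $\|(O^TZ)^{-1}\|\le2N^3/\delta$ for every cell. Summing over the cells,
\[
\|(I-\Pi)S\|\le14N^5\delta^{-2}2^{-m}\le\delta .
\]
The claim follows because $\|S^{-1}P_\Lambda(U)\|\le1$.
\end{proof}

\begin{theorem}\label{contraction}
Assume {\rm(A1)} and {\rm(A2)}, and let $\mu\in[0,\mu_0]$. For every $\gamma_\ell\in\cD$, the output of
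Algorithm \ref{step} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{half}
e_\mu(\gamma_{\ell+1})\le\tfrac12e_\mu(\gamma_\ell)+C\eps K .
\end{equation}
\end{theorem}
\begin{proof}
We use the notation of Lemma \ref{identity} and construct a good trial state in $\cD_W$. Since
$\bar V\le B$, truncation at $B$ does not increase the distance to $\bar V$. Hence, by (\ref{id2}),
\begin{equation}\label{pot}
\|U-\bar V\|^2\le\|Y(\rho_{\gamma_\ell}-\bar\rho)\|^2\le\kappa\|\rho_{\gamma_\ell}-\bar\rho\|_Y^2
\le2\kappa e_\mu(\gamma_\ell).
\end{equation}

First put $P=P_\Lambda(U)$ and $\gamma'=P\bar\gamma P\in\cD$. The constants in this part do not depend on
$\Lambda$. For each $i$ with $f_i>0$, let $w_i=(I-P)u_i$ and $s_i=\|(U-\bar V)u_i\|$. By (\ref{apriori}),
\begin{equation}\label{sumsi}
\sum_if_is_i^2=\big((U-\bar V)^2,\bar\rho\big)\le C\|U-\bar V\|^2 .
\end{equation}
We have $(\cH(U)-\lambda_i)w_i=(I-P)(U-\bar V)u_i$. On the range of $I-P$ we have
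$\cH(U)-\lambda_i\ge\Lambda/2$, because $0\le\lambda_i\le\mu_0$. Therefore
\begin{equation}\label{wi}
\|w_i\|\le2\Lambda^{-1}s_i,\qquad\big((\cH(U)-\lambda_i)w_i,w_i\big)\le2\Lambda^{-1}s_i^2 .
\end{equation}
From $Pu_i=u_i-w_i$, $(\cH(\bar V)-\lambda_i)u_i=0$ and $\|Pu_i\|^2=1-\|w_i\|^2$, it follows that
\begin{align*}
\big((\cH(\bar V)-\mu)Pu_i,Pu_i\big)-(\lambda_i-\mu)
&=\big((\cH(\bar V)-\lambda_i)w_i,w_i\big)+(\mu-\lambda_i)\|w_i\|^2\\
&\le2\Lambda^{-1}s_i^2+(B+\mu_0)\|w_i\|^2\le C\Lambda^{-1}s_i^2 .
\end{align*}
Multiplying by $f_i$ and summing bounds the trace term in (\ref{id1}) for $\gamma'$ by
$C\Lambda^{-1}\|U-\bar V\|^2$. For the other term, $\rho_{\gamma'}\le\rho_P\le C\Lambda^{d/2}$ by Lemma
\ref{diagonal}. The Cauchy--Schwarz inequality then gives, pointwise,
\[
|\bar\rho-\rho_{\gamma'}|^2=\Big|\sum_if_iw_i(u_i+Pu_i)\Big|^2\le C\Lambda^{d/2}\sum_if_iw_i^2 .
\]
By (\ref{sumsi}) and (\ref{wi}), $\|\bar\rho-\rho_{\gamma'}\|_Y^2\le C\Lambda^{d/2-2}\|U-\bar V\|^2$. As
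$d\le3$, these estimates and (\ref{pot}) give
\begin{equation}\label{trial}
e_\mu(\gamma')\le C\Lambda^{-1/2}e_\mu(\gamma_\ell)\le\tfrac12e_\mu(\gamma_\ell).
\end{equation}
The last inequality determines the choice of $\Lambda$.

Next put $\gamma''=\Pi\gamma'\Pi$. On the event of Lemma \ref{capture} we have
$\|\gamma''-\gamma'\|\le2\delta$. So (\ref{crude}) gives $e_\mu(\gamma'')\le e_\mu(\gamma')+\eps$ if $q$ is
large enough. Also $\tr\gamma''\le\tr\bar\gamma\le CK$.

Finally, the family $\Gamma_\alpha=\Phi_\alpha^T\gamma'\Phi_\alpha$ is admissible. Since
$\chi_\alpha\Phi_\alpha\Phi_\alpha^T=\chi_\alpha\Pi$, we have
$\gamma_\Gamma=\sum_\alpha\chi_\alpha\gamma''\chi_\alpha$. The sum $\sum_\alpha\chi_\alpha(x)\chi_\alpha(y)$
equals $1$ for $x=y$ and $\cos(\pi h/(2R))$ for lattice neighbors $x\sim y$. Thus $\gamma_\Gamma$ and
$\gamma''$ have the same density, and $|\gamma''_{xy}|\le(\gamma''_{xx}+\gamma''_{yy})/2$ gives
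\[
\cE_\mu(\gamma_\Gamma)-\cE_\mu(\gamma'')
=h^{-2}\Big(1-\cos\frac{\pi h}{2R}\Big)\sum_x\sum_{y\sim x}\gamma''_{xy}
\le\frac{d\pi^2}{4R^2}\tr\gamma''\le C\eps K .
\]
Combining this with (\ref{trial}) and (\ref{coarsetol}) proves (\ref{half}).
\end{proof}

\begin{remark}
The role of the spectral gap is played in (\ref{wi}) by the distance from the occupied eigenvalues to
$\Lambda$, and this distance is at our disposal. The boxes have side $\eps^{-1/2}$ whatever the decay of
$\bar\gamma$ may be.
\end{remark}

\subsection{Solving the coarse problem}

At zero temperature the density need not depend continuously on the potential. We therefore regularize
with the parameter $\tau=\eps/r$ and define the convex function
\[
J(\Gamma)=\tr\big((\cH(0)-\mu)\gamma_\Gamma\big)-\tau\sum_\alpha\tr\sqrt{\Gamma_\alpha(I-\Gamma_\alpha)} .
\]
The sum $D$ of the orders of the matrices $\Gamma_\alpha$ is at most $2^d\min\{N,rL^d\}$. Hence
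\begin{equation}\label{bias}
0\le\cE_\mu(\gamma_\Gamma)-J(\Gamma)-\tfrac12\|\rho_\Gamma\|_Y^2\le\tau D/2\le C\eps K .
\end{equation}
The minimum of $at-\tau\sqrt{t(1-t)}$ over $t\in[0,1]$ is $g(a)$, attained at $t=f(a)$, where
\[
g(a)=\frac{a-\sqrt{a^2+\tau^2}}2,\qquad f(a)=g'(a)=\frac12\Big(1-\frac a{\sqrt{a^2+\tau^2}}\Big).
\]
For a function $\sigma$, put $A_\alpha(\sigma)=\Psi_\alpha^T(\cH(Y\sigma)-\mu)\Psi_\alpha$. Jensen's
inequality in an eigenbasis of $A_\alpha(\sigma)$ shows that
\begin{equation}\label{Fdef}
F(\sigma):=\min_{\Gamma\ {\rm admissible}}\big\{J(\Gamma)+(Y\sigma,\rho_\Gamma)\big\}
=\sum_\alpha\tr g(A_\alpha(\sigma)),
\end{equation}
with minimizer $\Gamma_\alpha=f(A_\alpha(\sigma))$. The space $W$ may contain very rough functions.
Nevertheless the curvature of $F$ is bounded in terms of $\tau$ alone.

\begin{lemma}\label{curvature}
There is a constant $C_1\ge1$ such that, with $M=C_1/\tau$, we have $|F''(\sigma)[w,w]|\le M\|w\|_Y^2$ for
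all $\sigma\ge0$ and all $w$.
\end{lemma}
\begin{proof}
Let $b=\mu_0+2$ and $A=A_\alpha(\sigma)$. Since $Y\sigma\ge0$ and $\Psi_\alpha^T\Psi_\alpha\le I$, we have
$A+b\ge\Psi_\alpha^TG_1^{-1}\Psi_\alpha+I$. It follows that
\[
0\le Q_\alpha:=\Psi_\alpha(A+b)^{-1}\Psi_\alpha^T\le G_1 .
\]
Moreover $|f'(a)|(a+b)^2\le\tau+b^2/\tau\le C/\tau$. After integration, this bounds the divided
differences of $f$:
\[
|f[a,a']|\le\frac C{\tau(a+b)(a'+b)},\qquad a,a'>-b .
\]
Put $v_\alpha=1_{\Omega_\alpha}Yw$ and $E=\Psi_\alpha^Tv_\alpha\Psi_\alpha$. In an eigenbasis of $A$ with
eigenvalues $a_i$, the second derivative of $\tr g$ at $A$ in the direction $E$ is
$\sum_{i,j}f[a_i,a_j]E_{ij}^2$. By Lemma \ref{diagonal}, its modulus is at most
\[
\frac C\tau\tr(Q_\alpha v_\alpha Q_\alpha v_\alpha)\le\frac C\tau\tr(G_1v_\alpha G_1v_\alpha)
\le\frac C\tau\|v_\alpha\|^2 .
\]
It remains to note that $\sum_\alpha\|v_\alpha\|^2\le2^d\|Yw\|^2\le2^d\kappa\|w\|_Y^2$.
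\end{proof}

\begin{algorithm}\label{coarse} Coarse Iteration

\noindent Set $\theta=(4M)^{-1/2}$, $\Gamma=0$ and $\sigma=0$. Repeat the following steps
$\lceil\theta^{-1}\log(r/\eps)\rceil$ times, and then return $\gamma_\Gamma$.
\begin{enumerate}
\item Put $\widehat\sigma=(1-\theta)\sigma+\theta\rho_\Gamma$.
\item Find an admissible $\widehat\Gamma$ with
$\|\widehat\Gamma_\alpha-f(A_\alpha(\widehat\sigma))\|\le\delta$ for all $\alpha$.
\item Put $\Gamma^+=(1-\theta)\Gamma+\theta\widehat\Gamma$ and
$\sigma^+=(1-\theta)\sigma+\theta\rho_{\Gamma^+}$. Replace $(\Gamma,\sigma)$ by $(\Gamma^+,\sigma^+)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{coarsethm}
Assume {\rm(A1)} and {\rm(A2)}, and let $\mu\in[0,\mu_0]$. For every space of the form (\ref{space}), the
output of Algorithm \ref{coarse} satisfies (\ref{coarsetol}).
\end{theorem}
\begin{proof}
All the functions $\sigma,\widehat\sigma,\sigma^+$ are convex combinations of densities of states, so
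their values lie in $[0,h^{-d}]$. In particular, the matrices $A_\alpha$ at these functions have norm at
most $CN$. Define
\[
{\rm gap}(\Gamma,\sigma)=J(\Gamma)+\tfrac12\|\rho_\Gamma\|_Y^2-F(\sigma)+\tfrac12\|\sigma\|_Y^2 .
\]
By (\ref{Fdef}) and (\ref{bias}), $F(\sigma)-\frac12\|\sigma\|_Y^2\le\min_{\cD_W}\cE_\mu$. By (\ref{bias})
again, it is enough to show that the final gap is at most $C\eps K$.

Write $\rho,\widehat\rho,\rho^+$ for the densities of $\Gamma,\widehat\Gamma,\Gamma^+$, and put
$w=\widehat\rho-\rho$. Then
\[
\sigma^+-\widehat\sigma=\theta^2w,\qquad\widehat\rho-\rho^+=(1-\theta)w .
\]
The affine function $l(s)=J(\widehat\Gamma)+(Ys,\widehat\rho)$ is an upper bound for $F(s)$. If Step 2
were exact, $l$ would be the tangent of $F$ at $\widehat\sigma$. The error in Step 2 changes $l(\sigma^+)$
by at most $CND\delta+\tau D\sqrt\delta\le CN^2\sqrt\delta$. Since $\theta\ge c\sqrt{\eps/N}$, this is at
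most $\theta\eps$ if $q$ is large enough. Lemma \ref{curvature} now gives
\begin{align*}
F(\sigma^+)&\ge l(\sigma^+)-\tfrac12M\theta^4\|w\|_Y^2-\theta\eps\\
&\ge(1-\theta)F(\sigma)+\theta J(\widehat\Gamma)+\theta(Y\rho^+,\widehat\rho)
-\tfrac12M\theta^4\|w\|_Y^2-\theta\eps .
\end{align*}
The other terms of the gap satisfy
\begin{align*}
J(\Gamma^+)&\le(1-\theta)J(\Gamma)+\theta J(\widehat\Gamma),\\
\|\rho^+\|_Y^2&=(1-\theta)\|\rho\|_Y^2+\theta\|\widehat\rho\|_Y^2-\theta(1-\theta)\|w\|_Y^2,\\
\|\sigma^+\|_Y^2&\le(1-\theta)\|\sigma\|_Y^2+\theta\|\rho^+\|_Y^2 .
\end{align*}
Combining these four relations, we arrive at
\[
{\rm gap}(\Gamma^+,\sigma^+)\le(1-\theta)\,{\rm gap}(\Gamma,\sigma)
+\tfrac12\theta^2\big(M\theta^2-(1-\theta)\big)\|w\|_Y^2+\theta\eps .
\]
The middle term is nonpositive, since $M\theta^2=1/4$ and $\theta\le1/2$. The initial gap is
$-F(0)\le(\mu_0+1)D\le CrK$. The final gap is therefore at most $C\eps K$.
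\end{proof}

\subsection{Full scheme and its computational work}

For $\mu\in[0,\mu_0]$, let $\gamma(\mu)$ be the result of $\lceil\log_2(1/\eps)\rceil$ correction steps
started from $\gamma_0=0$, each with new random vectors. The particle number is then fixed by bisection.

\begin{algorithm}\label{full} Full Scheme
\begin{enumerate}
\item Set $(\mu^-,\gamma^-)=(0,0)$ and $(\mu^+,\gamma^+)=(\mu_0,\gamma(\mu_0))$.
\item While $\mu^+-\mu^->\eps$, compute $\gamma(\mu)$ for $\mu=(\mu^-+\mu^+)/2$. Let $(\mu,\gamma(\mu))$
replace $(\mu^-,\gamma^-)$ if $\tr\gamma(\mu)<K$, and $(\mu^+,\gamma^+)$ otherwise.
\item Return the convex combination $\gamma$ of $\gamma^-$ and $\gamma^+$ which has trace $K$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{error}
Assume {\rm(A1)} and {\rm(A2)}. There is $\eps_0=\eps_0(\kappa)>0$ with the following property. For
$\eps\le\eps_0$, with probability at least $1-1/N$, Algorithm \ref{full} returns $\gamma\in\cD$ with
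$\tr\gamma=K$ and
\begin{equation}\label{final}
\tfrac12\|\rho_\gamma-\bar\rho\|_Y^2\le\cE(\gamma)-E_K\le C\eps K ,
\end{equation}
where $\bar\rho$ is the density of any solution of (\ref{problem}).
\end{theorem}
\begin{proof}
There are at most $C\log^2(1/\eps)$ correction steps. If $q$ is large enough, (\ref{half}) holds in all of
them with probability at least $1-1/N$. By (\ref{apriori}), $e_\mu(0)\le\mu\tr\bar\gamma\le CK$. Iterating
(\ref{half}) gives $e_\mu(\gamma(\mu))\le C\eps K$ for every $\mu$ used. For small $\eps_0$,
(\ref{enough}) then shows that $\tr\gamma(\mu_0)\ge K$. Also $e_0(0)=0$.

Hence the numbers $K^\pm=\tr\gamma^\pm$ always satisfy $K^-<K\le K^+$. Comparing $\gamma^\pm$ with a
solution of (\ref{problem}), we get
\[
\cE(\gamma^\pm)\le E_K+\mu^\pm(K^\pm-K)+C\eps K .
\]
Write $\gamma=(1-t)\gamma^-+t\gamma^+$, so that $t(K^+-K)=(1-t)(K-K^-)\le K$. By convexity,
\[
\cE(\gamma)\le E_K+(\mu^+-\mu^-)K+C\eps K\le E_K+C\eps K .
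\]
The first inequality in (\ref{final}) is (\ref{id2}) with the multiplier of (\ref{problem}).
\end{proof}

We now estimate the computational work. Exact arithmetic operations, comparisons, elementary functions and
Gaussian samples have unit cost. The symbol $\tO$ hides a fixed power of $\log(N/\eps)$ and constants that
do not depend on $K$, $h$ or $\eps$.

\begin{theorem}\label{work}
Assume {\rm(A1)} and {\rm(A2)}, and suppose that $k\times k$ matrices are multiplied in
$\mathcal O(k^\omega)$ operations, where $2<\omega\le3$. Then Algorithm \ref{full} can be carried out with work
\begin{equation}\label{total}
\tO\big(N+K\eps^{-(d-1)(\omega-1)/2}\big).
\end{equation}
This includes the computation of $\cE(\gamma)$, of all values of $\rho_\gamma$, and of a representation of
$\gamma$ which can be applied to a vector within the same bound. In particular, with probability at least
$1-1/N$, the accuracy $\cE(\gamma)-E_K\le h^2K$ is reached with work $N\log^{\mathcal O(1)}N$ if $d=2$, or if
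$d=3$ and $\omega\le5/2$.
\end{theorem}
\begin{proof}
The numbers $m$ and $r$ and the number of correction steps are $\tO(1)$. So it is enough to consider one
correction step.

\emph{Source problems.} Since $0\le\phi+U\le C$, the matrices $1+\cH(U)$ and $1-\Delta_h$ are spectrally
equivalent. Richardson's iteration preconditioned by $G_1$ therefore converges at a uniform rate. One
iteration costs $\mathcal O(N\log N)$ with the fast sine transform, and $\mathcal O(m)$ iterations per
problem give (\ref{solves}). Any uniformly convergent multigrid iteration could be used instead. The basis
of $W$ and the matrices $A_\alpha(0)$ cost $\mathcal O(r^2N)$. Each $A_\alpha(\sigma)$ has one block row per
cell, with blocks of order at most $r$, and it couples only cells that share a face.

\emph{Interaction.} We arrange that the loop of Algorithm \ref{coarse} never visits the fine mesh. For each
cell $T$, list the functions $p_{T,\nu}=h^{-d}\psi\psi'$, where $\psi,\psi'$ are columns of the same
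$\Psi_\alpha$ supported in $T$. There are at most $2^dr^2$ of them, and $|p_{T,\nu}|\le h^{-d}$. The density
$\rho_\Gamma$ is a combination of these functions whose coefficients are entries of the diagonal blocks of
the $\Gamma_\alpha$. We store $\rho_\Gamma$, $\sigma$ and $\widehat\sigma$ by such coefficients, which lie in
$[-1,1]$. The nonzero entries of $A_\alpha(\widehat\sigma)-A_\alpha(0)$ are among the numbers
$(Y\widehat\sigma,p_{T,\nu})$.

Thus we need only the table of the numbers $(Yp_{T',\nu'},p_{T,\nu})$. Let $s=\lceil C\log(1/\delta)\rceil$,
and drop the pairs of cells whose indices differ by more than $s$ in some coordinate. To compute the other
entries, sort the cells into classes by their indices modulo $2s+1$. For each class and each $\nu'$, apply
$Y$ to the sum of the $p_{T',\nu'}$ over the class, and test the result against all $p_{T,\nu}$. For a given
$T$, each class contains at most one retained cell $T'$. By (A2), the remaining cells contribute at most
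$\kappa h^{-2d}e^{-s/\kappa}$. The table is thus built with work $\tO(N)$. In each iteration it provides,
with work $\tO(K)$, symmetric matrices $\widetilde A_\alpha$ such that
\[
\|\widetilde A_\alpha-A_\alpha(\widehat\sigma)\|_F\le N^Ce^{-s/\kappa}\le\tau\delta .
\]
A Lipschitz function of symmetric matrices has the same Lipschitz constant in the Frobenius norm, and
$|f'|\le1/(2\tau)$. So $\|f(\widetilde A_\alpha)-f(A_\alpha(\widehat\sigma))\|\le\delta/2$.

\emph{Pole expansion.} With $b=\sqrt{a^2+\tau^2}$ we have
\[
\frac ab=\frac ab\int_{\mathbb R}\frac{dt}{\pi\cosh(t-\log b)}
=\frac2\pi\int_{\mathbb R}e^t\operatorname{Re}\frac1{a-i\sqrt{\tau^2+e^{2t}}}\,dt .
\]
By Poisson summation, the trapezoidal rule with step $k\le1$ has error at most $Ce^{-\pi^2/k}$, uniformly in
$a$. For $|a|\le CN$ it can be truncated at $|t|\le C\log(1/\delta)$. This approximates $a/b$ within
$\delta/2$ by $\tO(1)$ terms. Dividing the sum by $1+\delta/2$ and inserting it into the formula for $f$, we
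obtain a rational function $\widetilde f$ with $0\le\widetilde f\le1$ and $|\widetilde f-f|\le\delta/2$ on
the spectra of all $\widetilde A_\alpha$. Hence $\widehat\Gamma_\alpha=\widetilde f(\widetilde A_\alpha)$ is
a valid choice in Step 2.

These matrices are never formed. The density and the energy require only their blocks in the block pattern
of $A_\alpha$. It remains to compute these blocks of $X=(\widetilde A_\alpha-i\eta)^{-1}$ for $\tO(1)$ values
$\eta>0$.

\emph{Selected inversion.} We use nested dissection \cite{George} and the recurrence of \cite{Erisman}. A box
has at most $n=\min\{2R,L\}$ cells per side. Remove its $d$ middle layers of cells, and repeat in the
resulting smaller boxes. For a box at depth $j$, let $\Sigma$ denote the unknowns in its middle layers, and
$\partial$ those in the outside cells that share a face with it. Together there are at most
$Cr(2^{-j}n)^{d-1}$ of them.

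Eliminate the sets $\Sigma$ from the smallest boxes upwards. When $\Sigma$ is reached, the current Schur
complement $Q$ couples it only to $\Sigma\cup\partial$. All pivots are invertible, because every principal
submatrix of $\widetilde A_\alpha-i\eta$ is invertible. Then go downwards, using
\[
X_{\Sigma\partial}=-Q_{\Sigma\Sigma}^{-1}Q_{\Sigma\partial}X_{\partial\partial},\qquad
X_{\Sigma\Sigma}=\big(I-X_{\Sigma\partial}Q_{\partial\Sigma}\big)Q_{\Sigma\Sigma}^{-1}.
\]
The block $X_{\partial\partial}$ is known from the parent box and from $X=X^T$. Every required block occurs in
this recursion. Recursive block inversion has the same order of cost as multiplication. Since
$(d-1)\omega>d$, the work is at most a constant times
\[
\sum_{j\ge0}2^{jd}\big(r(2^{-j}n)^{d-1}\big)^\omega=\tO\big(n^{(d-1)\omega}\big).
\]

\emph{Total work.} There are at most $C(L/n)^d$ boxes $\Omega_\alpha$. One coarse iteration therefore costs
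$\tO(KR^{(d-1)\omega-d})$, and there are $\tO(R)$ iterations. Afterwards the density is expanded on the fine
mesh with work $\tO(N)$, and one product with $Y$ gives the interaction energy and the next potential. This
proves (\ref{total}). The state is represented by the $\Psi_\alpha$, the matrices $\widetilde A_\alpha$ of all
iterations, and their convex weights. It is applied to a vector by the same eliminations.

Finally take $\eps=ch^2$ with $c$ so small that Theorem \ref{error} gives the accuracy $h^2K$. The second term
in (\ref{total}) is at most $CKh^{-d}\le CN$ whenever $(d-1)(\omega-1)\le d$. This means $\omega\le3$ for
$d=2$ and $\omega\le5/2$ for $d=3$.
\end{proof}

\begin{remark}
For $d=3$ and $\eps=ch^2$, the exponent $\omega=2.38$ of \cite{CW} gives the coarse work $\tO(Nh^{0.24})$.
With ordinary multiplication, our bound for the nonlinear problem in three dimensions is $\tO(N/h)$.
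\end{remark}

\section{Examples}

In this section the theorems are applied to two problems. Both examples are analytical, and we report no
numerical experiments.

\subsection{Linear eigenvalue problem}

Let $Y=0$ and let $K$ be an integer. Then $E_K$ is the sum of the first $K$ eigenvalues of $-\Delta_h+\phi$.
By (\ref{id2}), the computed $\gamma$ approximates the corresponding spectral projection, each eigenfunction
being weighted by its distance $|\lambda_i-\mu|$ from the Fermi level.

The matrices $A_\alpha$ no longer depend on $\sigma$. By (\ref{bias}) and (\ref{Fdef}), one execution of Step 2
of Algorithm \ref{coarse} already yields a state $\gamma_{\widehat\Gamma}$ satisfying (\ref{coarsetol}). This
saves a factor $R$ in the coarse work. For $d=3$ and $\omega=3$ the total is $\tO(N+K\eps^{-3/2})$, which is
$\tO(N)$ for $\eps=ch^2$.

The case $\phi=0$ explains the choice of tolerance. The discrete eigenvalue (\ref{sine}) lies below the exact
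one, $|\xi|^2$, by at least $ch^2|\xi|^4$. By (A1), at least half of the first $K$ modes have $|\xi|\ge c$. So
the discretization error of $E_K$ is at least $ch^2K$, even for free particles.

\subsection{Screened Coulomb interaction}

Let $Y=\beta(k_0^2-\Delta_h)^{-1}$ with fixed $\beta,k_0>0$. The coupling $\beta$ need not be small. The
equations of Lemma \ref{identity} become the screened Schr\"odinger--Poisson system
\[
(-\Delta_h+\phi+\bar V)u_i=\lambda_iu_i,\qquad(k_0^2-\Delta_h)\bar V=\beta\sum_if_iu_i^2,\qquad\sum_if_i=K .
\]
The matrix $Y$ is positive definite, has nonnegative entries, and is applied by the fast sine transform. To
check its decay, fix $x$ and put $w(y)=\prod_i\cosh(a(y_i-x_i))$. For small $a=a(k_0)>0$ we have
$(k_0^2-\Delta_h)w\ge k_0^2w/2$ pointwise. Hence $\sum_yY_{xy}w(y)\le2\beta/k_0^2$, and (A2) holds for a
suitable $\kappa$.

For $\eps=ch^2$, estimate (\ref{final}) shows that the error $v=Y\rho_\gamma-\bar V$ in the self-consistent
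potential satisfies
\[
\int_\Omega|\nabla v|^2+k_0^2\|v\|^2=\beta\|\rho_\gamma-\bar\rho\|_Y^2\le2\beta h^2K .
\]
This is the first order accuracy of linear elements in the energy norm, measured per unit volume.

\section{Concluding remarks}

We have given a multilevel correction scheme for the screened Hartree problem at zero temperature. It reduces
the problem to polylogarithmically many source problems and convex problems on the coarse mesh. Under (A1) and
(A2) it reaches the accuracy $h^2$ per particle with nearly linear work, for every number of particles and with
no spectral gap. The nonlinear three-dimensional case relies on fast matrix multiplication.

The result is a complexity estimate in exact arithmetic. Its logarithmic factors are large, and we have not
studied rounding errors. The proof does not cover the unscreened Coulomb interaction, for which $\|Y\|$ grows
like $L^2$. Nor does it cover nonconvex exchange-correlation terms, for which (\ref{id2}) is lost. It also
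remains open whether ordinary matrix multiplication suffices for the nonlinear problem in three dimensions.

\end{document}
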